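# The Sharp Exponential Trade-Off Between Short DoS Outages and Small Lag Mismatch in Long Vehicle Platoons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a platoon that withstands denial of service (DoS) attacks, and also withstands a mismatch among its power-train lags, withstands both together. We consider third-order vehicles with zero input during outages, a communication pattern that repeats along the platoon, and a nominal loop that is stable uniformly in the length $N$, in a weighted-resolvent sense. Short outages alone and small mismatch alone are then harmless, with margins independent of $N$. Their joint effect is governed by one number $\mu$, computed from the roots of a scalar polynomial. Let the mismatch $\delta$ and the outage time $d$ per unit time window be small, and let communication be continuous between outages. If $\mu>0$, worst-case stability is lost at $\delta d=\exp(-\mu N/2+o(N))$. A dynamic event-triggered controller has joint margins independent of $N$ if $\mu<0$, and does not if $\mu>0$. Both signs occur for the two predecessor single following topology.

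## I. INTRODUCTION

Cooperative platoons depend on vehicle-to-vehicle (V2V) links that can be jammed, and on power-trains whose time constants are known only approximately. A design therefore needs both resilience to attacks and robustness to parameter uncertainty.

For resilience, De Persis and Tesi [2] described DoS attacks by their frequency and duration, and DoS-resilient platoon controllers have since been developed, for example in [3]. For robustness, [4] treated an uncertain lag shared by all vehicles, and [5] found the stability region for unequal lags on acyclic topologies. Han et al. [1] combined the two requirements with the dynamic event-triggered mechanism (DETM) of [6], and tested the design on the two predecessor single following (TPSF) topology. Their conditions are sufficient ones, must be checked for each $N$, and give every vehicle the same uncertain lag.

Asymmetric communication can make the nominal stability margin independent of $N$ [7], although disturbances are then amplified exponentially along the platoon [8]. It is natural to expect the margins against attacks and against unequal lags to be independent of $N$ too. We show that this holds for each margin separately but can fail for the two together.

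The reason is a round trip. An error wave travels toward the tail, is reflected by a mismatched vehicle, and returns. At any single frequency the round trip attenuates it. Outages let the wave change frequency, so each leg can use its most favorable one.

This mechanism has precedents. Sandstede and Scheel [9] call a wave equation *remnantly unstable* if no single exponential weight stabilizes it, and Faye et al. [10] showed that inhomogeneous coupling can activate such an instability at an invasion front. Hu et al. [11] showed that periodic driving at the boundary reshapes the bulk spectrum of a non-Hermitian lattice. In robust control, time-varying uncertainty is known to call for frequency-independent scalings [12]. Here one perturbation is constant in time, the other is uniform in space, and neither destabilizes alone. To our knowledge, no threshold for their joint effect has been found before.

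Under the nominal stability condition in Assumption 1, the contributions are as follows.

- For $\mu>0$, small $\delta$ and $d$, and continuous communication between outages, we prove matching bounds showing that the critical *product* $\delta d$ is $\exp(-\mu N/2+o(N))$. Two mismatched vehicles and a periodic attack attain it.
- For $\mu<0$, the DETM tolerates attacks and individually time-varying lags with margins independent of $N$. For $\mu>0$, no such margins exist.
- For TPSF, the gain used in [1] has $\mu<0$, while an open set of nominally stabilizing gains has $\mu>0.09$.

Section II sets up the model, Section III proves the results, Section IV treats TPSF, and Section V concludes.

*Notations:* For $\rho>0$, let $\|x\|_\rho^2=\sum_{l=1}^N\rho^{-2l}|x_l|^2$, with $x_l$ in $\mathbb C$ or $\mathbb C^3$. The induced norms satisfy
$$|M(l,j)|\le\rho^{l-j}\|M\|_\rho,\qquad |\operatorname{tr}M|\le3N\|M\|_\rho,\qquad \|M\|_{\rho'}\le e^{N|\ln(\rho/\rho')|}\|M\|_\rho. \tag{1}$$
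Matrices with bounded bandwidth and entries are bounded in every fixed weight, uniformly in $N$. We write $\langle f\rangle=\sup_t\int_t^{t+1}|f|$. Unless stated otherwise, $C$ and $c$ are positive constants independent of $N,\delta,d$.

## II. PROBLEM FORMULATION

### A. Longitudinal Vehicle Platoon Model

A leader moves at constant speed. Follower $l\in\{1,\dots,N\}$ has state $x_l=[p_l,v_l,a_l]^T$ and obeys
$$\dot p_l=v_l,\quad \dot v_l=a_l,\quad \dot a_l=\frac{u_l-a_l}{\tau_l(t)},\qquad \frac1{\tau_l(t)}=\frac{(1+\delta_l)(1+\gamma(t))}{\bar\tau}.$$
Here $\gamma(t)$ is the common variation considered in [1], and $\delta_l$ is the constant *mismatch* of vehicle $l$. Let $(A_l,B_l)$ be the vehicle's matrices when $\gamma=0$, and $(\bar A,\bar B)$ the nominal ones. The tracking error $e_l$ is the deviation of $x_l$ from its place in a constant-spacing formation.

### B. V2V Communication

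Away from the ends, follower $l$ hears vehicle $l-k$ with weight $w_k\ge0$, for $-n\le k\le m$ and $k\ne0$. We assume $m,n\ge1$ and $w_1,w_m,w_{-n}>0$.

Let $H$ be the Laplacian plus the pinning matrix. For a constant $\ell$, its bandwidth and the moduli of its entries are at most $\ell$, and
$$(Hx)_l=\sum_kw_k(x_l-x_{l-k}),\qquad \ell<l\le N-\ell .$$
The associated symbol is $h(z)=\sum_kw_k(1-z^{-k})$.

### C. Model of DoS Attacks

As in [1], an attack affects the whole platoon. Let $\alpha(t)=1$ during an *outage*, which includes any wait for reconnection, and $\alpha(t)=0$ otherwise. A *budget* [2] consists of $D_1,T_2>0$, $D_2>1$ and $T_1\ge1$. It requires
$$\int_s^t\alpha\le D_1+\frac{t-s}{D_2},\qquad \#\{\text{outages starting in }[s,t)\}\le T_1+\frac{t-s}{T_2}. \tag{2}$$

### D. Control Law and Dynamic Event-Triggered Mechanism

We use the architecture of [1]. The estimate $\hat x_l$ follows $\dot{\hat x}_l=\bar A\hat x_l$ and is reset to $x_l$ when vehicle $l$ transmits. With $\varepsilon_l=\hat x_l-x_l$,
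$$u_l=-(1-\alpha)Kq_l,\qquad q=(H\otimes I_3)(e+\varepsilon),\qquad K=[k_p,k_v,k_a],$$
where $k_p,k_v>0$ and $k_a\ge0$.

Fix $b_0,b_1,b_2>0$ and a threshold $\sigma\ge0$. Outside outages, vehicle $l$ transmits when $\pi_l\ge b_0\theta_l$, where
$$\pi_l=|\varepsilon_l|^2-\sigma|q_l|^2,\qquad \dot\theta_l=-b_1\theta_l-b_2\pi_l,\qquad\theta_l(0)>0. \tag{3}$$
During outages $\theta_l$ is frozen. All vehicles transmit at time $0$ and at the end of each outage.

### E. Tracking Error Dynamics

Continuous communication between outages corresponds to $\varepsilon=0$. Then
$$\dot e=\mathcal A(t)e,\qquad \mathcal A(t)=I_N\otimes A_0-(1+\gamma)\Pi\otimes ff^T-(1+\gamma')\Pi H\otimes fK. \tag{4}$$
Here $A_0$ is the matrix of a triple integrator, $f=[0,0,1]^T$, $\Pi=\operatorname{diag}\{(1+\delta_l)/\bar\tau\}$, and $\gamma'=\gamma(1-\alpha)-\alpha$. Let $\Phi(t,s)$ be the transition matrix, and let $\bar{\mathcal A}$ be the unperturbed system matrix.

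Put $\hat K(s)=k_as^2+k_vs+k_p$, which has no zero with $\operatorname{Re}s\ge0$. The matrix $\bar A-\lambda\bar BK$ fails to be Hurwitz exactly on the closed set
$$\mathcal U=\{\Lambda(s):\operatorname{Re}s\ge0\},\qquad \Lambda(s)=-s^2(\bar\tau s+1)/\hat K(s).$$
Order the roots of $z^m(h(z)-\lambda)$ as $|z_1|\le\dots\le|z_{m+n}|$. Set $r_-(\lambda)=|z_m|$ and $r_+(\lambda)=|z_{m+1}|$.

*Assumption 1:* For every $\lambda\in\mathcal U$ we have $r_-(\lambda)<r_+(\lambda)$, and $\limsup_N\|(H-\lambda)^{-1}\|_\rho<\infty$ for each $\rho\in(r_-(\lambda),r_+(\lambda))$.

*Lemma 1 (Gohberg–Feldman, see [13, Ch. 3]):* Let $\mathcal T$ be the $N\times N$ Toeplitz matrix with the same interior rows as $H$. If $r_-(\lambda)<\rho<r_+(\lambda)$, that is, if $h-\lambda$ has no zero and winding number $0$ on $|z|=\rho$, then $\limsup_N\|(\mathcal T-\lambda)^{-1}\|_\rho<\infty$.

The spectrum of $\mathcal T$ converges to the set $\{r_-=r_+\}$ [14]. So for $H=\mathcal T$, Assumption 1 says exactly that the nominal stability margin stays away from zero as $N\to\infty$. For other $H$ it also excludes instabilities caused by the end vehicles.

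The functions $r_\pm$ are positive and continuous, with $r_-\to0$ and $r_+\to\infty$ as $\lambda\to\infty$. We can therefore define
$$\rho_-=\max_{\mathcal U}r_-,\qquad\rho_+=\min_{\mathcal U}r_+,\qquad \mu=\ln\frac{\rho_-}{\rho_+},\qquad\rho_*=\sqrt{\rho_-\rho_+}.$$
We write $\|\cdot\|_*$ for $\|\cdot\|_{\rho_*}$. A wave gains the factor $r_-$ per vehicle toward the tail and $1/r_+$ toward the leader. Thus $e^\mu$ is the largest round-trip gain per vehicle when the two legs may use different frequencies.

## III. MAIN RESULTS

Assumption 1 is in force throughout this section. We first treat each perturbation separately, then find their joint threshold, and finally return to the DETM.

### A. Stability Analysis Under a Single Perturbation

We will use the following consequence of Gronwall's inequality. Suppose a transition matrix is bounded by $Me^{-\kappa(t-s)}$, and the system matrix is perturbed by $Z(t)$ with $\langle\|Z\|\rangle\le b$. Then the new transition matrix is bounded by
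$$Me^{Mb}e^{-(\kappa-Mb)(t-s)}. \tag{5}$$

The next lemma allows *complex* parameters in (4), with $\gamma$ and $\gamma'$ independent. Theorem 1 needs this generality.

*Lemma 2:* Fix $\eta>0$. Put $G_N=e^{(\mu/2+\eta)N}$ if $\mu\ge0$, and $G_N=1$ if $\mu<0$. There are $c_0,\kappa>0$ such that, for all large $N$,
$$\|\Phi(t,s)\|_*\le CG_Ne^{-\kappa(t-s)},\qquad t\ge s,$$
in each of the following cases:

(a) $\gamma=\gamma'=0$ and $\max_l|\delta_l|\le c_0$;

(b) all $\delta_l=0$ and $\langle|\gamma|+|\gamma'|\rangle\le2c_0$.

*Proof:* For $\lambda\in\mathcal U$ we have $r_-(\lambda)\le\rho_*e^{\mu/2}$ and $r_+(\lambda)\ge\rho_*e^{-\mu/2}$. If $\mu<0$, set $\rho_\lambda=\rho_*$. Otherwise choose $\rho_\lambda\in(r_-(\lambda),r_+(\lambda))$ with $|\ln(\rho_\lambda/\rho_*)|\le\mu/2+\eta$. In both cases $(H-\lambda)^{-1}$ is bounded in the weight $\rho_\lambda$. By (1), a bound $C$ in that weight gives the bound $CG_N$ in $\|\cdot\|_*$.

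(a) Let $\operatorname{Re}s_0\ge0$ and $\lambda=\Lambda(s_0)$. Eliminating velocities and accelerations from $(s_0-\bar{\mathcal A})x=y$ leaves $(H-\lambda)p=\tilde y$, where $y\mapsto\tilde y$ is banded and bounded. Hence $\|(s_0-\bar{\mathcal A})^{-1}\|_{\rho_\lambda}\le C$. By a Neumann series, such a bound holds for $(s-\mathcal A)^{-1}$ whenever $|s-s_0|$ and $\max|\delta_l|$ are below a constant independent of $N$.

Choose $M$ with $\|\mathcal A\|_*\le M/2$ whenever $\max|\delta_l|\le1$. Cover $\{\operatorname{Re}s\ge0,\ |s|\le M\}$ by finitely many of the neighborhoods above. For small $c_0$ and $\kappa$, we obtain $\|(s-\mathcal A)^{-1}\|_*\le CG_N$ whenever $\operatorname{Re}s\ge-\kappa$ or $|s|\ge M$. Cauchy's formula for $e^{\mathcal At}$ on the boundary of $\{\operatorname{Re}s\le-\kappa,\ |s|\le M\}$ gives the claim.

(b) Call $\lambda$ *regular* if, for some $C$, the bound $\|(H-\lambda')^{-1}\|_*\le CG_N$ holds for all large $N$ and all $\lambda'$ in a fixed neighborhood of $\lambda$. Regular points form an open set containing $\mathcal U$ and all large $\lambda$. Its complement therefore has a compact neighborhood $\Sigma\subset\mathbb C\setminus\mathcal U$. By compactness, the spectrum of $H$ lies in $\Sigma$ for large $N$.

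Choose a cycle $\Gamma$ in $\mathbb C\setminus(\mathcal U\cup\Sigma)$ that winds once around $\Sigma$. Then
$$\Phi(t,s)=\frac1{2\pi\mathrm i}\oint_\Gamma(\lambda-H)^{-1}\otimes\phi_\lambda(t,s)\,d\lambda ,$$
where $\phi_\lambda$ is the $3\times3$ transition matrix obtained by replacing $H$ with $\lambda$. It is entire in $\lambda$. The matrices $\bar A-\lambda\bar BK$ are Hurwitz on the compact set $\Gamma$. So (5) gives $|\phi_\lambda(t,s)|\le Ce^{-\kappa(t-s)}$ there, for small $c_0$ and $\kappa$. Since all points of $\Gamma$ are regular, the claim follows. ∎

### B. Robust Stability Analysis

*Theorem 1:* Let $\mu\ge0$ and $\eta>0$. There are $c_0,\kappa,N_0>0$ with the following property. If $N\ge N_0$ and
$$\max_l|\delta_l|\le\delta\le c_0,\qquad\langle\alpha+|\gamma|\rangle\le d\le c_0,\qquad \delta d\le e^{-(\mu/2+\eta)N},$$
then (4) is exponentially stable with rate at least $\kappa$.

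*Proof:* Apply Lemma 2 with $\eta/2$, and call its rate $2\kappa$. Note that $\langle|\gamma|+|\gamma'|\rangle\le2d$. The lemma covers $\delta d=0$, so assume $\delta,d>0$.

For $\zeta\in\mathbb C\setminus\{0\}$, substitute in (4)
$$\delta_l\mapsto\zeta\delta_l,\qquad(\gamma,\gamma')\mapsto(\gamma,\gamma')/\zeta .$$
The resulting transition matrix $\Phi_\zeta(t,s)$ is holomorphic in $\zeta$. Consider the annulus $d/c_0\le|\zeta|\le c_0/\delta$, which contains $\zeta=1$.

On the outer circle, the mismatch is at most $c_0$, and the time-varying coefficients have size at most $2\delta d/c_0$ in $\langle\cdot\rangle$. On the inner circle, the time-varying coefficients have size at most $2c_0$, and the mismatch is at most $\delta d/c_0$.

On either circle, the system thus differs from one covered by Lemma 2 by a term $Z$ with $\langle\|Z\|_*\rangle\le C\delta d$. Since $G_N\delta d\le e^{-\eta N/2}$, estimate (5) gives
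$$\|\Phi_\zeta(t,s)\|_*\le CG_Ne^{-\kappa(t-s)}$$
on both circles for large $N$. The maximum modulus principle extends this bound to $\zeta=1$. ∎

### C. Sharpness of the Threshold

*Theorem 2:* Let $\mu>0$ and $0<\eta<\mu/2$. There are $c_0>0$ and $\nu\in(0,1/2)$ such that, for every $T\ge1$, the following holds for all large $N$.

Let vehicles $j=\lceil\nu N\rceil$ and $j'=N-j$ have mismatch $\delta$, let all others be nominal, and let $\gamma=0$. Suppose
$$|\delta|\le c_0,\qquad 0<d\le c_0,\qquad|\delta|d\ge e^{-(\mu/2-\eta)N}.$$
Then there are $t_1,t_2\ge T$ such that outages of length $d$, separated alternately by gaps $t_1$ and $t_2$, give (4) a Floquet multiplier of modulus greater than one.

*Proof:* Let $\mathcal A$ be the system matrix between outages. It is Hurwitz by Lemma 2(a). An outage acts by $P=\operatorname{diag}\{e^{A_ld}\}$. If the conclusion fails, then
$$|\operatorname{tr}(e^{\mathcal At_2}Pe^{\mathcal At_1}P)|\le3N\qquad\text{for all }t_1,t_2\ge T. \tag{6}$$
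We show that the double Laplace transform of this trace is too large for (6).

*Step 1: Two frequencies.* The roots $z_i(\lambda)$ have distinct moduli for an open dense set of $\lambda$. Indeed, they are simple and locally holomorphic outside a finite set. If two had equal modulus on an open set, their ratio would be a constant $\xi\ne1$. This would give $h(\xi z)\equiv h(z)$, contradicting $w_1>0$.

The map $\Lambda$ is open on $\operatorname{Re}s>0$. We can therefore fix $s_1,s_2$ with positive real parts, and then a small $\nu$, so that the roots at each $\lambda_a=\Lambda(s_a)$ have distinct moduli and
$$(1-2\nu)\ln\frac{r_-(\lambda_1)}{r_+(\lambda_2)}>\mu-\eta>0. \tag{7}$$
In particular, $\lambda_1\ne\lambda_2$. Fix weights $\rho_a\in(r_-(\lambda_a),r_+(\lambda_a))$. By (7), $\rho_1>\rho_2$.

Write $\tau_l=\bar\tau/(1+\delta_l)$ and define, for $a=1,2$,
$$L_a=\operatorname{diag}\{-s_a^2(\tau_ls_a+1)/\hat K(s_a)\},\qquad R_a=(H-L_a)^{-1}.$$
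For small $c_0$, a Neumann series gives $\|R_a\|_{\rho_a}\le C$. Together with (1), this yields a rule used repeatedly below:

(R) A product of at most one factor $R_a$ and of factors bounded in both weights has trace $O(N)$.

*Step 2: Reduction to the two mismatched vehicles.* Let $Q_a=\operatorname{diag}\{(s_a-A_l)^{-1}\}$, $\mathcal B=\operatorname{diag}\{B_l\}$ and $\mathcal K=I_N\otimes K$. Since $\mathcal KQ_a\mathcal B=-L_a^{-1}$, the Woodbury identity gives
$$(s_a-\mathcal A)^{-1}=Q_a+Q_a\mathcal B(L_a+L_aR_aL_a)\mathcal KQ_a. \tag{8}$$

Multiply the trace in (6) by $e^{-s_1t_1-s_2t_2}$ and integrate over $[T,\infty)^2$. The matrices $\int_0^Te^{(\mathcal A-s_a)t}dt$ are bounded in both weights, so (6), (8) and (R) give
$$J:=\operatorname{tr}\big[(s_2-\mathcal A)^{-1}P(s_1-\mathcal A)^{-1}P\big]=O(N). \tag{9}$$

The matrices $Q_1,Q_2,P$ commute. Hence (8) and (R) also give
$$J=\operatorname{tr}(R_2WR_1W)+O(N),\qquad W=L_1L_2\,\mathcal KQ_1Q_2P\mathcal B .$$
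The matrix $W$ is diagonal, with entries $W_l=(L_1-L_2)_l\,\psi(\delta_l,d)$, where
$$\psi(\delta,d)=\frac{K(s_1-A)^{-1}(s_2-A)^{-1}e^{Ad}B}{y_1-y_2},\qquad y_a=\frac{\hat K(s_a)}{s_a^2(\tau s_a+1)}.$$
Here $(A,B)$ is a single vehicle with lag $\tau=\bar\tau/(1+\delta)$.

Write $W=\psi(0,d)(L_1-L_2)+F$. The diagonal matrix $F$ has a common entry $F_0$ at $j$ and $j'$, and vanishes elsewhere. The resolvent identity reads
$$R_2(L_1-L_2)R_1=R_1(L_1-L_2)R_2=R_1-R_2 .$$
It brings every term containing $L_1-L_2$ under (R). Therefore
$$J=F_0^2\sum_{l,l'\in\{j,j'\}}R_1(l,l')R_2(l',l)+O(N).$$
By (1) and $\rho_1>\rho_2$, three of the four summands are bounded. We are left with
$$J=F_0^2\,R_1(j',j)\,R_2(j,j')+O(N). \tag{10}$$

*Step 3: The size of $F_0$.* The function $\psi$ is analytic near $(0,0)$. From $y_a=K(s_a-A)^{-1}B$ and the resolvent identity for $A$,
$$\psi(\delta,0)=\frac1{s_2-s_1},\qquad \partial_d\psi(\delta,0)=\frac{s_1y_1-s_2y_2}{(s_2-s_1)(y_1-y_2)}=\frac{s_1}{s_2-s_1}-\frac1{y_1/y_2-1}.$$
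The ratio $y_1/y_2$ is a nonzero constant times $(\tau s_2+1)/(\tau s_1+1)$. Its derivative in $\tau$ is nonzero because $s_1\ne s_2$. Thus $\partial_\delta\partial_d\psi(0,0)\ne0$.

The difference $\psi(\delta,d)-\psi(0,d)$ vanishes when $\delta=0$ and when $d=0$. For small $c_0$ it follows that
$$|F_0|\ge c|\delta|d. \tag{11}$$

*Step 4: The two legs of the round trip.* Let $\lambda\in\{\lambda_1,\lambda_2\}$ and $R^0=(H-\lambda)^{-1}$. For $\rho\in(r_-,r_+)$, put
$$g_l=\frac1{2\pi\mathrm i}\oint_{|z|=\rho}\frac{z^{l-1}\,dz}{h(z)-\lambda}.$$
This is the Green function of the infinite platoon. It does not depend on $\rho$, and $|g_l|\le C_\rho\rho^l$ for every such $\rho$. Since the roots have distinct moduli, the residue theorem gives $|g_l|\ge cr_-^l$ and $|g_{-l}|\ge cr_+^{-l}$ for large $l$.

Take $r_-<\rho<\rho'<r_+$ and $o\in\{j,j'\}$. Applying $H-\lambda$ to $(g_{l-o})_{l=1}^N$ gives the $o$-th unit vector plus a residual. The residual is $O(\rho'^{-o})$ in the first $\ell$ rows, $O(\rho^{N-o})$ in the last $\ell$ rows, and zero elsewhere. Using Assumption 1 in the weight $\rho$ for the first part and $\rho'$ for the second,
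$$|R^0(l,o)-g_{l-o}|\le C\big(\rho^l\rho'^{-o}+\rho'^{\,l-N}\rho^{N-o}\big).$$

Let $\Delta=j'-j$. For $(l,o)=(j',j)$, the error is $O(\rho^\Delta(\rho/\rho')^j)$. Since $j\ge\nu N$, this is $o(r_-^\Delta)$ when $\rho$ is close enough to $r_-$. For $(l,o)=(j,j')$, the error is $O(\rho'^{-\Delta}(\rho/\rho')^j)$, which is $o(r_+^{-\Delta})$ when $\rho'$ is close enough to $r_+$. Hence
$$|R^0(j',j)|\ge cr_-^\Delta,\qquad|R^0(j,j')|\ge cr_+^{-\Delta}.$$

Now restore the mismatch. The matrix $L_a-\lambda_a$ has a common entry $y=O(\delta)$ at $j$ and $j'$, and vanishes elsewhere. Let $S$ be the $2\times2$ block of $R^0$ on these indices. The corresponding block of $R_a$ is $(I-yS)^{-1}S$, whose off-diagonal entries are those of $S$ divided by $\det(I-yS)$.

By (1), the diagonal entries of $S$ and the product of its off-diagonal entries are bounded. So the determinant is $1+O(\delta)$, and (7) gives
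$$|R_1(j',j)R_2(j,j')|\ge c\big(r_-(\lambda_1)/r_+(\lambda_2)\big)^\Delta\ge ce^{(\mu-\eta)N}.$$
With (10) and (11), this yields $|J|\ge ce^{\eta N}-CN$, contradicting (9) for large $N$. ∎

*Remark 1:* The attack in Theorem 2 has $\langle\alpha\rangle\le d$, so Theorems 1 and 2 match in the exponent. For fixed small $\delta$ and $d$, Lemma 2 shows that the mismatched platoon is stable without the attack, and that identical vehicles are stable under it. Together, the two perturbations destabilize every sufficiently long platoon.

### D. Event-Triggered Design for All Platoon Lengths

*Theorem 3:* Consider the platoon with the DETM (3).

(i) If $\mu<0$, there are $\delta_0,\sigma_0,D_*,\kappa,N_0>0$ such that $e(t)$ decays exponentially with rate at least $\kappa$, without Zeno behavior, whenever:

- $N\ge N_0$ and $\sigma\le\sigma_0$;
- the lags are arbitrary measurable functions with $|\bar\tau/\tau_l(t)-1|\le\delta_0$;
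- the attack satisfies (2) with $D_2\ge D_*$.

(ii) If $\mu>0$, no such constants exist. More precisely, fix any $\delta_0>0$ and any budget. For each large $N$, some constant mismatch of size at most $\delta_0$ and some periodic attack within the budget produce exponentially growing solutions for all sufficiently small $\sigma$. The bound on $\sigma$ may depend on $N$.

*Proof:* Section III-E shows that, for small $\sigma$, solutions are global and $\theta_l>0$.

(i) Let $V(e)=\int_0^\infty\|\exp(\bar{\mathcal A}t)e\|_*^2\,dt$. Lemma 2 and $\|\bar{\mathcal A}\|_*\le C$ give $c\|e\|_*^2\le V\le C\|e\|_*^2$. Outside outages, for small $\delta_0$,
$$\dot V\le-(1-C\delta_0)\|e\|_*^2+C\|e\|_*\|\varepsilon\|_*\le-\tfrac12\|e\|_*^2+C_1\|\varepsilon\|_*^2 .$$
Put $\Theta=\sum_l\rho_*^{-2l}\theta_l$ and $Y=V+(2C_1/b_2)\Theta$. By (3),
$$\dot Y\le-\tfrac12\|e\|_*^2-C_1\|\varepsilon\|_*^2+2C_1\sigma\|q\|_*^2-(2C_1b_1/b_2)\Theta .$$
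Since $\|q\|_*^2\le C(\|e\|_*^2+\|\varepsilon\|_*^2)$, a small $\sigma_0$ gives $\dot Y\le-\kappa_1Y$.

During outages $u=0$ and $\dot\Theta=0$, so $\dot Y\le\kappa_2Y$. All these constants are independent of $N$. With $D_*=2(\kappa_1+\kappa_2)/\kappa_1$, condition (2) gives
$$Y(t)\le e^{(\kappa_1+\kappa_2)D_1}e^{-\kappa_1t/2}Y(0).$$

(ii) Apply Theorem 2 with
$$\eta=\mu/4,\quad\delta=\min(\delta_0,c_0),\quad d=\min(D_1,c_0),\quad T=\max(1,T_2,D_1D_2).$$
An interval of length $t$ meets at most $1+t/T$ outages, so (2) holds. From here on, constants may depend on $N$.

For a small $\chi>0$, the periodic system with matrix $\mathcal A(t)-\chi I$ has no multiplier on the unit circle and at least one outside it. Let $\Psi$ be its transition matrix, and $P_u(t),P_s(t)$ its unstable and stable projections. Define
$$V(t,e)=\int_{-\infty}^t|\Psi(r,t)P_u(t)e|^2dr-\int_t^\infty|\Psi(r,t)P_s(t)e|^2dr .$$
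This quadratic form has bounded coefficients, and $\dot V\ge2\chi V+\frac12|e|^2$ along (4).

Under the DETM, that inequality still holds during outages. Outside them, $\dot V\ge2\chi V+\frac14|e|^2-C_2|\varepsilon|^2$. For small $\sigma$, the function $Y=V-(2C_2/b_2)\sum_l\theta_l$ therefore satisfies $\dot Y\ge2\chi V\ge2\chi Y$ almost everywhere. A large $e(0)$ in the range of $P_u(0)$ gives $Y(0)>0$. Since $Y\le C|e|^2$, the error grows exponentially. ∎

*Remark 2:* If $m=n=1$, then $r_-r_+=w_1/w_{-1}$ for all $\lambda$, so Assumption 1 forces $\mu<0$. The instability thus requires a link beyond the nearest neighbors.

### E. Exclusion of Zeno Phenomenon

Suppose $\sigma\|H\|_*^2\le1/4$. Between transmissions and outside outages we have $\pi_l\le b_0\theta_l$. Hence
$$\theta_l(t)\ge\theta_l(0)e^{-(b_1+b_0b_2)t}>0.$$
Summing $\pi_l\le b_0\theta_l$ with the weights $\rho_*^{-2l}$ gives $\|\varepsilon\|_*^2\le\|e\|_*^2+2b_0\Theta$ outside outages. So $\|e\|_*^2+\Theta$ grows at most exponentially, and $\dot\varepsilon_l$ is bounded outside outages on every bounded time interval.

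Before vehicle $l$ triggers again, $|\varepsilon_l|^2$ must rise from $0$ to at least $b_0\theta_l$. On a bounded interval, the time this takes is bounded below. By (2), such an interval also contains only finitely many outages. Transmissions therefore cannot accumulate.

## IV. RESULTS FOR THE TPSF TOPOLOGY

In TPSF, each follower hears two predecessors and one follower, where they exist. Thus
$$h(z)=3-z-z^{-1}-z^{-2},\qquad H=\mathcal T-\operatorname{diag}\{1,0,\dots,0,1\}.$$
The roots solve
$$z^3-(3-\lambda)z^2+z+1=0, \tag{12}$$
and $r_-=|z_2|$, $r_+=|z_3|$.

*Lemma 3:* For TPSF, Assumption 1 holds if and only if $\mathcal U$ is disjoint from $\mathcal S=\{\lambda:r_-=r_+\}$.

*Proof:* Only sufficiency needs proof. Let $r_-(\lambda)<\rho<r_+(\lambda)$ and $G=(\mathcal T-\lambda)^{-1}$. By Lemma 1 and the Woodbury identity in the weight $\rho$, it suffices to keep
$$(1-G_{11})(1-G_{NN})-G_{1N}G_{N1}$$
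away from zero.

Applying (1) with two different weights gives $G_{1N}G_{N1}\to0$. The matrix $\mathcal T-\lambda$ maps $(z_3^{l-N-1})_l$ to the last unit vector, up to $O(|z_3|^{-N})$ in the first two rows. Hence $G_{NN}\to1/z_3$, and $G_{11}=G_{NN}$ by persymmetry.

The limit of the displayed expression is thus $(1-1/z_3)^2$. Finally, $z_3=1$ would force $\lambda=0$, where the largest root is $1+\sqrt2$. ∎

We now examine two gains with $\bar\tau=0.5$ s.

**The gain of [1], $K=[4.81,9.12,2.97]$.** Here
$$\operatorname{Re}\Lambda(\mathrm i\omega)=\frac{4.81\omega^2+1.59\omega^4}{23.1361+54.603\omega^2+8.8209\omega^4}<0.19 .$$
The Routh test gives $1\notin\mathcal U$. By continuity of roots, $\mathcal U\subset\{\operatorname{Re}\lambda\le0.19\}$.

On $|z|=1.5$ we have $\operatorname{Re}h(z)\ge h(1.5)=7/18$. So for every $\lambda\in\mathcal U$, the function $h-\lambda$ has winding number $0$ on this circle, and $r_-<1.5<r_+$. Assumption 1 holds and $\mu<0$. Theorem 3(i) gives this design margins that are valid for all large $N$ and for unequal, time-varying lags.

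**The gain $K=[3.6,2,0.1]$.** The characteristic polynomial of $\bar A-\lambda\bar BK$ is proportional to $(0.5s+1)(s^2+\lambda(0.2s+3.6))$. For $\lambda=x+\mathrm iy$, the Hurwitz test for a complex quadratic gives
$$\lambda\notin\mathcal U\iff x(x^2+y^2)>90y^2. \tag{13}$$

We first check Assumption 1. Let $\lambda\in\mathcal S$ and $\xi=z_2z_3$. Vieta's formulas give $z_1=-1/\xi$ and $z_2+z_3=\xi(\xi-1)$. Since $|z_1|\le|z_2|=|z_3|$,
$$|\xi|\ge1,\qquad\xi(\xi-1)^2=\frac{(z_2+z_3)^2}{z_2z_3}\in[0,4],\qquad\lambda=3-\xi^2+\xi+\xi^{-1}.$$

If $\xi$ is real, then $1\le\xi<2.315$. So $\lambda$ is real and exceeds $0.38$, and (13) holds.

Otherwise put $r=|\xi|$. The real cubic $X(X-1)^2=\xi(\xi-1)^2$ has roots $\xi$ and $\bar\xi$, and the product of its roots shows that the third is $1+r$. Hence $\operatorname{Re}\xi=(1-r)/2$ and $r^2(1+r)\le4$, so $1\le r<1.315$. It follows that
$$x=3+r^2-\tfrac12(r-1)^2-\tfrac12(r-1)(1+r^{-2}),\qquad|y|\le r^2-r^{-1}.$$
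Both right-hand sides increase with $r$. Table I verifies (13) in the form $y^2(90-x)<x^3$.

**Table I.** Bounds on the part of $\mathcal S$ with nonreal $\xi$

| Range of $r$ | $x\ge$ | $y^2\le$ | $y^2(90-x)<$ | $x^3\ge$ |
|---|---|---|---|---|
| $[1,\,1.25]$ | $4$ | $0.582$ | $50.1$ | $64$ |
| $[1.25,\,1.315]$ | $4.326$ | $0.939$ | $80.5$ | $80.9$ |

Thus Assumption 1 holds. To bound $\mu$, we choose a root $z$ and set $\lambda=h(z)$. The other two roots of (12) solve $X^2-(z^{-1}+z^{-2})X-z^{-1}=0$. Table II lists two choices, and (13) places both in $\mathcal U$.

**Table II.** Two points of $\mathcal U$ (computed values are rounded)

| $z$ | $\lambda=h(z)$ | $x(x^2+y^2)$ | $90y^2$ | Other root moduli |
|---|---|---|---|---|
| $1.4+0.3\mathrm i$ | $0.47210+0.04622\mathrm i$ | $0.106$ | $0.192$ | $0.436,\ 1.601$ |
| $-0.7+1.1\mathrm i$ | $4.36090-0.98581\mathrm i$ | $87.17$ | $87.46$ | $0.767,\ 1.000$ |

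The first row has $r_-=\sqrt{2.05}$ and the second has $r_+=\sqrt{1.70}$. Therefore
$$\mu\ge\tfrac12\ln(2.05/1.70)>0.093 .$$
By Theorem 2, small $\delta$ and $d$ with $\delta d\ge e^{-0.045N}$ suffice to destabilize this platoon for large $N$.

The set $\mathcal S$ is compact, and both points of Table II give a characteristic root with positive real part. The same conclusions therefore hold for all nearby $K$ and $\bar\tau$.

## V. CONCLUSION

Resilience to DoS attacks and robustness to unequal lags cannot always be certified separately. Under Assumption 1, the sign of $\mu$, when nonzero, decides whether the event-triggered platoon has joint margins independent of its length. When $\mu>0$ and communication between outages is continuous, the tolerable product of small mismatch and short outage time decays with the exact exponent $\mu/2$.

The results concern internal stability, and they neither bound transient spacing errors uniformly in $N$ nor give an explicit $N_0$. Open questions include uniform margins when $\mu=0$, random mismatch in every vehicle, and instability under a triggering threshold that stays fixed as $N$ grows.
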